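\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bF}{\mathbb F}
\newcommand{\1}{\mathbf 1}
\newcommand{\wh}{\widehat}

\title{Generalized Hawkes Processes with Kernels of Infinite Mass:\\ Existence and Uniqueness without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

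\begin{document}
\maketitle

\begin{abstract}
We extend the existence and uniqueness theorem of Bielecki, Jakubowski and Niew\k{e}g\l owski for generalized Hawkes processes to kernels of infinite mass, for which events may be dense in time. The kernel consists of an arbitrary finite predictable part and a locally finite, deterministic, linear part. A process exists if the associated Poisson clusters are locally finite, and for purely linear kernels this is also necessary. Its law is then unique, with no moment or growth condition, in two cases: the linear part is time-homogeneous and its mean delays are not summable along any chain of marks escaping to infinity, or it satisfies a uniform comparison inequality at small delays. For time-homogeneous linear processes on a countable network, a form of the delay condition is necessary and sufficient for uniqueness at all positive interaction amplitudes.

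\medskip\noindent
{\small\textbf{Mathematics Subject Classification (2020)}: 60G55, 60G57, 60J80}
\end{abstract}

\tableofcontents

\section{Introduction}

The processes introduced by Hawkes \cite{H} model events that raise the rate of later events. Bielecki, Jakubowski and Niew\k{e}g\l owski \cite{BJN} (see also \cite{BJN2}) defined generalized Hawkes processes, whose general marks allow several coordinates to be excited at once. Their basic result, \cite[Theorem 2.5]{BJN}, is that a finite Hawkes kernel determines a unique law up to the first accumulation time of events. For deterministic kernels satisfying a boundedness assumption, \cite[Theorem 4.8]{BJN} constructs this law from clusters. Both results concern processes whose events can be listed in increasing order. On an infinite network, or in the whole plane, the first accumulation time is typically zero.

In this paper we extend the theorem to such situations. We keep an arbitrary finite predictable kernel on one part of the mark space, and allow a deterministic linear kernel of infinite mass on the rest. Theorem \ref{thm:main} gives existence when the Poisson clusters are locally finite. It gives uniqueness in law among \emph{all} solutions when, in addition, the linear part satisfies a condition on its delays. When the linear part is absent, it is the theorem of \cite{BJN}.

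The main issue is uniqueness, because an event may now have an infinite line of ancestors. The uniqueness theorems that we know of for linear kernels of infinite mass exclude such lines by an integrability assumption on the solution. Delattre, Fournier and Hoffmann \cite[Theorem 6]{DFH} treat Lipschitz Hawkes processes on countable graphs in the class $\sum_i p_i\bE N^i_t<\infty$, for suitable weights $p_i$. Gao, Wang and Zhu \cite[Proposition 2.1]{GWZ} treat space-time processes among solutions with bounded mean intensity. The Poisson embedding method used in these papers goes back to \cite{BM,Mas}. The uniqueness theorems of Morariu-Patrichi and Pakkanen \cite{MP} need no moments, but they assume finitely many events in bounded time intervals. After their theorem, the authors of \cite{DFH} express the belief that uniqueness without a growth restriction is impossible or at least quite difficult. They point to the linear nearest-neighbour process on $\mathbb Z$ and to Tychonov's example for the heat equation.

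We show that their process on $\mathbb Z$ is unique without any restriction, as is every linear process with a common decay function. This is an analogue of Widder's theorem on nonnegative temperatures \cite{W}. We also show that unrestricted uniqueness can fail under the assumptions of \cite{DFH}, and we find the dividing line for time-homogeneous linear networks (Theorem \ref{thm:sharp}). For instance, let an event at $x$ raise the intensity at $y$ by $\theta_{xy}e^{-\beta_{xy}r}$ after a time $r$, where $\beta_{xy}\ge0$. Then there is at most one law for every choice of positive amplitudes $\theta_{xy}$ and of baseline intensities if and only if
\[
\sum_{n\ge0}\frac1{1+\beta_{x_{n+1}x_n}}=\infty
\]
along every self-avoiding path $\cdots\to x_2\to x_1\to x_0$. This resembles the classical condition under which a pure death process cannot come down from infinity. Non-uniqueness caused by infinite causal chains was exhibited for other particle systems by Ganguly and Ramanan \cite[Appendix A]{GR}.

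We use several known tools: the cluster representation \cite{HO}, random assignment of parents as in \cite{ZOV}, Poisson embedding, and exponential martingales of the kind used for affine Volterra processes \cite{AJ}. The new ingredient for time-homogeneous kernels is an estimate, uniform in the amplitudes, showing that an infinite ancestral line with non-summable mean delays forces infinitely many events in a bounded set shortly afterwards. We do not treat nonlinear kernels of infinite mass, and we do not claim a necessary condition for uniqueness at one fixed choice of amplitudes.

Section \ref{sec:def} contains the definition, the construction and the genealogy of a solution. Section \ref{sec:uni} proves the main theorem. Section \ref{sec:multi} deals with infinitely many coordinates and with sharpness, and Section \ref{sec:app} gives an application. Standard facts on random measures are collected in the Appendix; our general reference is \cite{JS}.

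\section{Generalized Hawkes process with a locally finite kernel}\label{sec:def}

Let $\cX$ be a Borel space, and let $\cX_0\subset\cX_1\subset\cdots$ be measurable sets with union $\cX$. Put $\cY=\cX\setminus\cX_0$, $\cY_k=\cX_k\setminus\cX_0$ and $S=(0,\infty)\times\cX$. A measure on $\cX$ is \emph{locally finite} if it is finite on each $\cX_k$. A measure on $S$ is locally finite if it is finite on each $(0,T]\times\cX_k$. Let $\mathbf N$ be the space of locally finite counting measures on $S$ with at most one atom at each time. Atoms are called events. We write $\mu(g)$ for $\int g\,d\mu$, and $\mu_t$, $\mu_{t-}$ for the restrictions of $\mu$ to the times in $(0,t]$ and $(0,t)$.

The data are three kernels.
\begin{enumerate}
\item $\gamma(t,\omega,dy)$ is a finite kernel from $(0,\infty)\times\mathbf N$ to $\cX_0$ such that $\int_0^T\gamma(t,\omega_{t-},\cX_0)\,dt<\infty$ for all $\omega\in\mathbf N$ and $T<\infty$.
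\item $\eta(t,dy)$ and $f(t,s,x,dy)$, where $s,t\ge0$ and $x\in\cX$, are deterministic, locally finite kernels to $\cY$, with $f=0$ for $s\ge t$. The measures
\[
\eta(dt,dy):=\eta(t,dy)\,dt,\qquad M((s,x),dt,dy):=f(t,s,x,dy)\,dt
\]
are locally finite for every $(s,x)$.
\end{enumerate}
For a measure $\mu$ on $S$ put $(f*\mu)(t,dy)=\int f(t,s,x,dy)\,\mu(ds,dx)$, so that $\mu M=(f*\mu)(t,dy)\,dt$. The Hawkes kernel is
\begin{equation}\label{eq:kappa}
\kappa(t,dy)=\gamma(t,N_{t-},dy)+\eta(t,dy)+(f*N)(t,dy).
\end{equation}

Filtrations satisfy the usual conditions. A predictable random measure $\nu$ is the compensator of $N$ if $\bE N(U)=\bE\nu(U)$ for all predictable $U\ge0$.

\begin{definition}\label{def:H}
An optional counting measure $N$ on $S$, defined on some filtered probability space and having at most one event at each time, is a \emph{generalized Hawkes process} with kernel \eqref{eq:kappa} if:
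\begin{enumerate}
\item its events with marks in $\cX_0$ form a marked point process $(T_j,X_j)_{j\ge1}$, with $T_j=\infty$ when there are fewer than $j$ of them; we put $T_0=0$ and $T_\infty=\lim_jT_j$;
\item $N_t$ is locally finite for $t<T_\infty$, and $N$ has no events from time $T_\infty$ on;
\item the compensator of $N$ is $\1_{\{t<T_\infty\}}\kappa(t,dy)\,dt$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:cases}
(i) If $\cX_0=\cX$, then $\eta=f=0$ and we recover the processes of \cite{BJN}. Indeed, a predictable kernel on the canonical space is a measurable function of time and of the strict past. So $\gamma$ may be any Hawkes kernel admitted there, random ones included.

(ii) If $\cX_0=\varnothing$, then $T_1=\infty$, and the definition only asks that $N$ be locally finite with compensator $\eta+NM$. We call this the \emph{purely linear} case.

(iii) Stopping at the $n$-th event with mark in $\cX_k$ shows that the compensator is a.s.\ finite on $(0,t]\times\cX_k$ whenever $N$ is.
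\end{remark}

\subsection{Existence of the process}

The \emph{cluster process} with centre intensity $\mu$ is $C=\sum_{n\ge0}C^n$, where $C^0$ is Poisson with intensity $\mu$ and, given $C^0,\dots,C^n$, the measure $C^{n+1}$ is Poisson with intensity $C^nM$. For $g\ge0$ let $v_g$ be the minimal nonnegative solution of
\begin{equation}\label{eq:v}
v=g+M(1-e^{-v}).
\end{equation}
It is the increasing limit of the iterates started from $0$. Induction on the number of generations gives the classical formula
\begin{equation}\label{eq:lap}
\bE e^{-C(g)}=\exp\big(-\mu(1-e^{-v_g})\big).
\end{equation}
Our condition for existence is the following.
\begin{itemize}
\item[(E)] For $\mu=\eta$, and for $\mu=M(z,\cdot)$ with $z\in(0,\infty)\times\cX_0$, the cluster process with centre intensity $\mu$ is a.s.\ locally finite.
\end{itemize}
By \eqref{eq:lap}, this means that $\mu(1-e^{-v_{\theta g}})\to0$ as $\theta\downarrow0$, for these $\mu$ and all $g=\1_{(0,T]\times\cX_k}$. It suffices that $\sum_n\mu M^n$ be locally finite.

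In the Appendix we fix a measurable map $\Gamma(\lambda,u)\in\cX\cup\{\partial\}$ such that, for each locally finite $\lambda$, the image of Lebesgue measure on $(0,\infty)$ under $\Gamma(\lambda,\cdot)$, restricted to $\cX$, is $\lambda$. Let $\Pi$ be a standard Poisson measure on $(0,\infty)^2$ relative to the filtration, and let $\lambda(t,dy)$ be a predictable kernel. We denote by $\Pi[\lambda]$ the image of $\Pi$ under $(t,u)\mapsto(t,\Gamma(\lambda(t,\cdot),u))$, with the points marked $\partial$ removed. Its compensator is $\lambda(t,dy)\,dt$, provided that $\lambda(t,\cdot)$ is locally finite for almost all $(\omega,t)$.

Take independent standard Poisson measures $\Pi^{j,n}$, $j,n\ge0$, and define
\begin{equation}\label{eq:rec}
H^{0,0}=\Pi^{0,0}[\eta],\qquad H^{j,n+1}=\Pi^{j,n+1}[f*H^{j,n}].
\end{equation}
For $j\ge1$ put $H^{<j}=\sum_{i<j}\sum_nH^{i,n}$, and let $H^{j,0}$ consist of the first event $(T_j,X_j)$ after $T_{j-1}$ of $\Pi^{j,0}[\gamma(t,H^{<j}_{t-},\cdot)]$. If there is no such event, put $T_j=\infty$ and $H^{j,0}=0$. Finally, let $H=\sum_{j,n}H^{j,n}$.

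\begin{proposition}\label{prop:exist}
Under {\rm(E)}, the restriction of $H$ to the times $t<T_\infty$ is a generalized Hawkes process with kernel \eqref{eq:kappa}.
\end{proposition}

\begin{proof}
The measure $\Pi^{j,n+1}$ is independent of the noise used to build $H^{j,n}$. So $H^{j,n+1}$ is conditionally Poisson with intensity $H^{j,n}M$, as long as this intensity is locally finite. A Poisson measure is locally finite only if its intensity is. Hence (E) and induction on $n$ show that this proviso holds a.s.\ and that each family $\sum_nH^{j,n}$ is locally finite: the family $j=0$ is the cluster process with centre intensity $\eta$, and for $j\ge1$ the generations $n\ge1$ form, conditionally, the cluster process with centre intensity $M((T_j,X_j),\cdot)$. Local integrability of $\gamma$ then makes the next event $(T_{j+1},X_{j+1})$ well defined.

The $\Pi^{j,n}$ have no common times, and only finitely many families have started before a time $t<T_\infty$. This gives properties 1 and 2 of Definition \ref{def:H}. The compensators of $H^{0,0}$ and $H^{j,n+1}$ are $\eta$ and $H^{j,n}M$. For $j\ge1$ the compensator of $H^{j,0}$ is $\1_{\{T_{j-1}<t\le T_j\}}\gamma(t,H_{t-},dy)\,dt$, because $H_{t-}=H^{<j}_{t-}$ for $t\le T_j$. Summing, and restricting to the predictable set $\{t<T_\infty\}=\bigcup_j\{t\le T_j\}$, we obtain property 3.
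\end{proof}

\subsection{Cluster interpretation of an arbitrary solution}

Let $N$ be an optional counting measure with at most one event at each time, whose events with marks in any one $\cX_k$ can be listed in increasing order. Then all its events can be written as $(S_e,Y_e)$, $e\ge1$, where $S_e\le\infty$ is a stopping time and $Y_e$ is $\cF_{S_e}$-measurable. Terms with $S_e=\infty$ are omitted from all sums.

\begin{lemma}\label{lem:parents}
Suppose that $N$ has compensator $\nu=\nu^{[0]}+\1_J\,NM$, where $\nu^{[0]}$ is a predictable random measure and $J\subset\Omega\times(0,\infty)$ is predictable. On an extension of the filtered space, $N=\sum_{e\ge0}N^{[e]}$, where the counting measures $N^{[e]}$ have compensators $\nu^{[0]}$ and $\nu^{[e]}=\1_J\,M((S_e,Y_e),\cdot)$, $e\ge1$.
\end{lemma}

\begin{proof}
The measure $\bP(d\omega)\nu(\omega,\cdot)$ is $\sigma$-finite on the predictable $\sigma$-field. The Radon--Nikodym theorem gives predictable functions $p_e$ with $\nu^{[e]}=p_e\nu$ and $\sum_{e\ge0}p_e=1$. Attach an independent uniform variable $u$ to each event $(t,y)$, and put the event into $N^{[e]}$ if $\sum_{i<e}p_i(t,y)<u\le\sum_{i\le e}p_i(t,y)$. Lemma \ref{lem:mark} gives the compensators.
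\end{proof}

For $e\ge1$ we call the event $e$ the \emph{parent} of the events of $N^{[e]}$. Parents are strictly earlier than their children, so the whole ancestry of an event $e$ is $\cF_{S_e}$-measurable. Consequently, if we select events according to their ancestry, then the children of the selected events have as compensator the sum of the corresponding $\nu^{[e]}$.

\begin{definition}
Let $\tau\le\infty$ be a stopping time. An optional random element $N$ of $\mathbf N$ with marks in $\cY$ is \emph{spontaneous up to $\tau$} if its compensator is $\1_{\{t\le\tau\}}NM$.
\end{definition}

\begin{proposition}\label{prop:red}
Let $N$ be a generalized Hawkes process with kernel \eqref{eq:kappa}.

{\rm(i)} If $\cX_0=\varnothing$, then {\rm(E)} holds.

{\rm(ii)} Suppose that {\rm(E)} holds and that every spontaneous process vanishes a.s. Then $N$ has the law constructed in Proposition \ref{prop:exist}. If $\cX_0=\varnothing$, only spontaneous processes with $\tau=\infty$ need to be considered.
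\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:parents} with $J=\{t<T_\infty\}$ and $\nu^{[0]}=\1_J(\gamma+\eta)\,dt$. Let $N^{0,0}$ consist of the events with marks in $\cY$ that have no parent. Let $N^{j,0}$, $j\ge1$, consist of $(T_j,X_j)$, which has no parent either. Let $N^{j,n+1}$ consist of the children of the events of $N^{j,n}$. The intensity kernels of these measures are, respectively,
\begin{equation}\label{eq:kernels}
\1_J\,\eta,\qquad \1_{\{T_{j-1}<t\le T_j\}}\gamma(t,N_{t-},\cdot),\qquad \1_J\,f*N^{j,n}.
\end{equation}
They are locally finite almost everywhere by Remark \ref{rem:cases}(iii). By Lemma \ref{lem:embed}, on a further extension there are independent standard Poisson measures $\Pi^{j,n}$ such that each $N^{j,n}$ is obtained from $\Pi^{j,n}$ and its kernel in \eqref{eq:kernels}.

If $\cX_0=\varnothing$, the $N^{0,n}$ therefore satisfy \eqref{eq:rec} with locally finite intensities. They are the generations of the cluster process with centre intensity $\eta$, and their sum is at most $N$. This proves (i).

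The remaining events, which form a measure $N^\infty$, have infinitely many ancestors. Their marks lie in $\cY$, and they are exactly the children of the events of $N^\infty$. So the restriction of $N^\infty$ to $(0,T_j]$ is spontaneous up to $T_j$. Under the assumption of (ii) we get $N^\infty=0$.

Build $H$ from the $\Pi^{j,n}$. We claim that $H^{j,n}=N^{j,n}$ on $J$ and that the two sequences $(T_j)$ coincide. We use induction on $j$ and, for fixed $j$, on $n$. The case $j=n=0$ and the step from $n$ to $n+1$ follow by comparing \eqref{eq:rec} with \eqref{eq:kernels}. If the claim holds for the families $i<j$, then $N_{t-}=H^{<j}_{t-}$ for $t\le T_j$. Hence the kernels defining $N^{j,0}$ and $H^{j,0}$ agree on $(T_{j-1},T_j]$, and $H^{j,0}=N^{j,0}$. This proves the claim and (ii).
\end{proof}

\section{Uniqueness of the generalized Hawkes process}\label{sec:uni}

\subsection{Conditions on the kernel}

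Only the values $f(t,s,x,\cdot)$ with $x\in\cY$ matter in this section. We call $f$ \emph{homogeneous} if they depend on $(t,s)$ only through $r=t-s$, and we then fix a factorization
\[
f(r,0,x,dy)\,dr=F(x,dy)\,W(x,y,dr).
\]
Here $F$ is a locally finite kernel on $\cY$, and $W$ is a kernel to $(0,\infty)$ that is finite on bounded intervals. For such a measure $W$ and for $h>0$ define the \emph{mean delay}
\[
d_h(W)=\frac{1}{W(0,h]}\int_{(0,h]}r\,W(dr),\qquad d_h(W)=h\ \text{ if }W(0,h]=0,
\]
and put $d_h(x,y)=d_h(W(x,y,\cdot))$. Mean delays are positive, and they do not change when $W$ is multiplied by a positive constant. A sequence $(x_n)_{n\ge0}$ in $\cY$ is \emph{escaping} if, for every $k$, we have $x_n\in\cX_k$ for only finitely many $n$. Consider the relation
\begin{equation}\label{eq:div}
\sum_{n\ge0}d_h(x_{n+1},x_n)=\infty .
\end{equation}
We shall use any one of the following conditions.
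\begin{itemize}
\item[(A)] $f$ is homogeneous, and \eqref{eq:div} holds for every escaping sequence and every $h>0$.
\item[(A$'$)] $\cX_0=\varnothing$, $f$ is homogeneous, and every escaping sequence satisfies \eqref{eq:div} for some integer $h\ge1$, which may depend on the sequence.
\item[(B)] For every $t_1<\infty$ there are $C\ge1$, $a\in(0,1]$ and $r_0>0$ such that
\[
f(t,s,x,\cdot)\le C\Big(\frac{t'-s'}{t-s}\Big)^{1-a}f(t',s',x,\cdot)
\]
for all $x\in\cY$ and all $s,t,s',t'\in[0,t_1]$ with $0<t-s\le t'-s'\le r_0$.
\end{itemize}
Condition (B) holds, for example, if $f=c(t,s,x,y)(t-s)^{a-1}F(x,dy)$, where $c$ is any measurable function bounded away from $0$ and $\infty$. None of the conditions restricts the size of $F$.

\subsection{Homogeneous kernels}

The next lemma says that a chain whose mean delays have a large sum is much more likely to end a little later than by a given time. We write $|r|=r_1+\dots+r_n$.

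\begin{lemma}\label{lem:switch}
Let $W_1,\dots,W_n$ be measures on $(0,\infty)$ that are finite on bounded intervals, and let $u,h>0$. Let $\Phi\ge0$ be bounded and nondecreasing in each variable on $\{|r|\le u+h\}$. Put $I(s)=\int_{|r|\le s}\Phi\,dW_1\cdots dW_n$. Then
\[
\Big(\sum_{j=1}^n d_h(W_j)-u\Big)I(u)\le(u+h)\,I(u+h).
\]
\end{lemma}

\begin{proof}
If $W_j(0,h]>0$, let $P_j$ be the normalized restriction of $W_j$ to $(0,h]$; otherwise let $P_j=0$. In both cases,
\[
d_h(W_j)-r_j\le\int(r'_j-r_j)^+P_j(dr'_j)\qquad\text{for $W_j$-almost all }r_j .
\]
Sum over $j$, multiply by $\Phi(r)\1_{\{|r|\le u\}}$ and integrate. The left side of the assertion is then at most $\sum_jI_j$, where
\[
I_j=\int\Phi(r)\1_{\{|r|\le u\}}(r'_j-r_j)^+P_j(dr'_j)\,W_1(dr_1)\cdots W_n(dr_n).
\]
Only $r_j<r_j'\le h$ contributes. If $r'$ denotes $r$ with $r_j$ replaced by $r'_j$, the integrand is at most $\Phi(r')\1_{\{|r'|\le u+h\}}\,r'_j\,\1_{\{r_j\le h\}}$. Integrating out $r_j$ cancels the normalization of $P_j$. Thus $I_j\le\int_{|r|\le u+h}r_j\Phi(r)\,dW_1\cdots dW_n$, and we sum over $j$.
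\end{proof}

\begin{proposition}\label{prop:A}
Under {\rm(A)} every spontaneous process vanishes a.s. Under {\rm(A$'$)} this holds when $\tau=\infty$.
\end{proposition}

\begin{proof}
Let $N$ be spontaneous up to $\tau$, and assign parents by Lemma \ref{lem:parents} with $\nu^{[0]}=0$. Every event has a parent. If $x_0$ is the mark of an event and $x_1,x_2,\dots$ are the marks of its successive ancestors, then $(x_n)$ is escaping, because $N$ is locally finite.

Fix $t,h>0$ and $k$, and put $T=t+h$. Let $B$ be the set of outcomes for which some event in $(0,t]\times\cX_k$ has an ancestral line satisfying \eqref{eq:div}. We shall prove that
\begin{equation}\label{eq:claim}
\bP(B\cap\{\tau\ge T\})=0 .
\end{equation}
Using \eqref{eq:claim} for all $k$ and all rational $t,h$, we see that under either hypothesis $N$ has no event before $\tau$. Its compensator is then zero, and so $N=0$.

\medskip\noindent\emph{Step 1. A deterministic estimate.}
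Fix $R>t$ and $m\ge k$, and put $\varepsilon=T/(R-t)$. On $\wh S=(0,T]\times\cY_m\times[0,\infty)$ define the finite kernel
\[
\wh M\psi(s,x,\rho)=\int_{\cY_m}F(x,dy)\int_{(0,T-s]}W(x,y,dr)\,\psi\big(s+r,y,\rho+d_h(x,y)\big),
\]
and the functions
\[
g(s,x,\rho)=\1_{\{x\in\cX_k\}},\qquad b(s,x,\rho)=\1_{\{x\in\cX_k,\ s\le t,\ \rho\ge R\}}.
\]
Let $v$ and $v'$ be the minimal solutions of \eqref{eq:v}, with $\wh M$ in place of $M$, for $g$ and for $g+b$. They are finite and $v\le v'$. The iterates defining $v$ show that $v$ does not depend on $\rho$ and is nonincreasing in $s$. We claim that
\begin{equation}\label{eq:det}
v'(s,x,0)\le(1+\varepsilon)\,v(s,x).
\end{equation}

Put $\cL\psi=\wh M(e^{-v}\psi)$. Since $1-e^{-v}\ge ve^{-v}$, we have $v\ge g+\cL v$, and hence $\sum_{n\ge0}\cL^ng\le v$. The function $q=\sum_{n\ge0}\cL^nb$ is therefore finite, and
\[
g+b+\wh M(1-e^{-v-q})\le g+b+\wh M(1-e^{-v})+\cL q=v+q .
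\]
By minimality, $v'\le v+q$.

We have $q(s,x,0)=0$ for $s\ge t$. Let $s<t$ and $n\ge1$. Both $\cL^nb(s,x,0)$ and $\cL^ng(s,x,0)$ are integrals over marks $y_1,\dots,y_n\in\cY_m$ with $y_n\in\cX_k$, against $F(y_0,dy_1)\cdots F(y_{n-1},dy_n)$, where $y_0=x$. In the notation of Lemma \ref{lem:switch}, with
\[
W_j=W(y_{j-1},y_j,\cdot),\qquad u=t-s,\qquad \Phi(r)=\prod_{j=1}^ne^{-v(s+r_1+\dots+r_j,\,y_j)},
\]
the integrands are $I(u)\1_{\{\sum_jd_h(W_j)\ge R\}}$ and $I(u+h)$. The function $\Phi$ is nondecreasing because $v$ is nonincreasing in time. The lemma gives $\cL^nb(s,x,0)\le\varepsilon\cL^ng(s,x,0)$. Also $b(s,x,0)=0$. Summing over $n$, we get $q(s,x,0)\le\varepsilon v(s,x)$, which proves \eqref{eq:det}.

\medskip\noindent\emph{Step 2. Two martingales.}
There are finitely many events in $(0,T]\times\cY_m$. Give each such event $e$ a third coordinate $\rho_e$. If its parent $p$ has mark outside $\cY_m$, put $\rho_e=0$. Otherwise put $\rho_e=\rho_p+d_h(Y_p,Y_e)$. The resulting measure $\wh N$ on $\wh S$ has compensator
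\[
\wh\nu=\xi+\1_{\{s\le\tau\}}\wh N\wh M,
\]
where $\xi$ accounts for the parents with marks outside $\cY_m$. It is an a.s.\ finite predictable measure carried by $\{\rho=0\}$. We need no information on its size.

By Lemma \ref{lem:exp}, $Z_u=\exp\big(\wh\nu_u(1-e^{-v})-\wh N_u(v)\big)$ is a positive local martingale. By the equation for $v$, for $u\le\tau\wedge T$,
\begin{equation}\label{eq:Z}
Z_u=\exp\big(A_u-\wh N_u(g)-Q_u\big),
\end{equation}
where
\[
A_u=\xi_u(1-e^{-v}),\qquad Q_u=\wh N_u\wh M\big(\1_{\{s>u\}}(1-e^{-v})\big)\ge0 .
\]
The process $A$ is continuous, and $Q_T=0$. Define $Z'$, $A'$, $Q'$ in the same way from $v'$ and $g+b$. Then $Q'\ge Q$. Moreover $A'\le(1+\varepsilon)A$, by \eqref{eq:det} and the concavity of $1-e^{-v}$.

For $\ell>0$ let $\sigma=\tau\wedge T\wedge\inf\{u:A_u\ge\ell\}$. By \eqref{eq:Z}, both $Z$ and $Z'$ are bounded up to $\sigma$, so $\bE Z_\sigma=\bE Z'_\sigma=1$. Since $Z'_\sigma\le e^{\varepsilon\ell}Z_\sigma e^{-\wh N_\sigma(b)}$, it follows that
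\begin{equation}\label{eq:small}
\bE\big[Z_\sigma(1-e^{-\wh N_\sigma(b)})\big]\le1-e^{-\varepsilon\ell}\le\varepsilon\ell .
\end{equation}

\medskip\noindent\emph{Step 3. Conclusion.}
Let $D=\{\tau\ge T,\ N((0,T]\times\cX_k)\le K\}$. On $D$ we have $Z_T\ge e^{A_T-K}$. As $\bE Z_{\tau\wedge T}\le1$, this gives $\bP(D,\,A_T\ge\ell)\le e^{K-\ell}$. On $D\cap\{A_T<\ell\}$ we have $\sigma=T$ and $Z_\sigma\ge e^{-K}$. Together with \eqref{eq:small} and $1-e^{-1}>1/2$, this yields
\[
\bP\big(D,\ \wh N(b)\ge1\big)\le e^{K-\ell}+\frac{2e^K\ell\,T}{R-t}.
\]
The bound does not depend on $m$. On $B$ we have $\wh N(b)\ge1$ for all large $m$, because any finite part of an ancestral line has its marks in $\cY_m$ for large $m$. By Fatou's lemma the same bound holds for $\bP(D\cap B)$. Let $R\to\infty$, then $\ell\to\infty$, and then $K\to\infty$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Time-dependent kernels}

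Without homogeneity, $v$ need not be monotone in time. Instead we show that local finiteness forces a weighted sum over the events to be finite, and we turn the weight into a Lyapunov function by rescaling time.

\begin{proposition}\label{prop:B}
Under {\rm(B)} every spontaneous process vanishes a.s.
\end{proposition}

\begin{proof}
Let $N$ be spontaneous up to $\tau$, with compensator $\nu$. Fix $t_1$ and the constants in (B). Take $h\le r_0/4$, and $\ell>1$ with $2C^3\ell^{-a}\le1/2$. Put $T=4h$ and $\varepsilon=h/\ell$. It is enough to prove the following for $0\le t_0\le t_1-T$: a.s., if $N_{t_0}=0$ and $\tau\ge t_0+T$, then $N_{t_0+\varepsilon}=0$. Indeed, iterating this and letting $h\downarrow0$ and $t_1\uparrow\infty$ shows that there are no events before $\tau$. Then $\nu=0$, and so $N=0$.

By conditioning on $\{N_{t_0}=0,\ \tau>t_0\}\in\cF_{t_0}$ and shifting time, we may take $t_0=0$. Put $\varphi(r,x,\cdot)=C^{-1}f(r,0,x,\cdot)$. For $0\le s<t\le T$ and $0<r\le r'\le T$, condition (B) gives
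\begin{equation}\label{eq:phi}
\varphi(t-s,x,\cdot)\le f(t,s,x,\cdot)\le C^2\varphi(t-s,x,\cdot),\qquad
\varphi(r,x,\cdot)\le C(r'/r)^{1-a}\varphi(r',x,\cdot).
\end{equation}

\medskip\noindent\emph{Step 1. An a priori bound.}
Choose $c_k\in(0,1]$ with $\bP\big(c_kN((0,T]\times\cX_k)>2^{-k}\big)\le2^{-k}$, and put $g=c_k$ on $\cX_k\setminus\cX_{k-1}$. By the Borel--Cantelli lemma, $\sum_{S_e\le T}g(Y_e)<\infty$ a.s. Let $V$, with values in $(0,\infty]$, be the minimal solution of
\[
V(r,x)=g(x)+\int_0^r\!\!\int_{\cY}\big(1-e^{-V(r-s,y)}\big)\varphi(s,x,dy)\,ds,\qquad 0\le r\le T .
\]
Let $V_m$ be the minimal solution with $\cY_m$ as the domain of integration. Then $V_m$ is finite, $V_m\uparrow V$, and all these functions are nondecreasing in $r$. Put $G=V(h,\cdot)$. We claim that
\begin{equation}\label{eq:apriori}
\sum_{S_e\le h}G(Y_e)<\infty\quad\text{a.s. on }\{\tau\ge T\}.
\end{equation}

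Let $w(t,y)=V_m(T-t,y)\1_{\{h<t\le T,\ y\in\cY_m\}}$. Lemma \ref{lem:exp} gives $\bE\exp\big(\nu(1-e^{-w})-N(w)\big)\le1$. On $\{\tau\ge T\}$, the quantity $\nu(1-e^{-w})$ is the sum over all events of $M(1-e^{-w})(S_e,Y_e)$. By \eqref{eq:phi} and the equation for $V_m$, an event in $(h,T]\times\cY_m$ contributes at least $w(S_e,Y_e)-g(Y_e)$. An event with $S_e\le h$ contributes at least
\begin{equation}\label{eq:early}
\int_{2h}^{3h}\!\!\int_{\cY_m}\big(1-e^{-V_m(h,y)}\big)\varphi(t-S_e,Y_e,dy)\,dt .
\end{equation}
For each $r'\in[h,3h]$, the last inequality in \eqref{eq:phi} gives
\[
V_m(h,x)-g(x)\le C\int_0^h(3h/s)^{1-a}ds\int_{\cY_m}\big(1-e^{-V_m(h,y)}\big)\varphi(r',x,dy),
\]
and the first integral is at most $3h/a$. So \eqref{eq:early} is at least $c\,(V_m(h,Y_e)-g(Y_e))$, where $c=a/(3C)\le1$. Hence
\[
\bE\Big[\1_{\{\tau\ge T\}}\exp\Big(c\sum_{S_e\le h}V_m(h,Y_e)-\sum_{S_e\le T}g(Y_e)\Big)\Big]\le1 .
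\]
Letting $m\to\infty$ proves \eqref{eq:apriori}.

\medskip\noindent\emph{Step 2. A Lyapunov function.}
For $0\le t\le\varepsilon$ put $\psi(t,x)=V(h-\ell t,x)$, so that $0<\psi\le G$. By \eqref{eq:phi}, $f(t,s,x,\cdot)\le C^3\ell^{1-a}\varphi(\ell(t-s),x,\cdot)$ for $s<t\le\varepsilon$. Substitute $r=\ell(t-s)$ and use $V\le2(1-e^{-V})$ for $V\le1$. We obtain
\begin{align}
\int_s^\varepsilon\!\!\int_{\{G\le1\}}\psi(t,y)f(t,s,x,dy)\,dt
&\le C^3\ell^{-a}\int_0^{h-\ell s}\!\!\int_{\{G\le1\}}V(h-\ell s-r,y)\,\varphi(r,x,dy)\,dr\nonumber\\
&\le2C^3\ell^{-a}\psi(s,x)\le\tfrac12\psi(s,x).\label{eq:lyap}
\end{align}
Let $\sigma=\varepsilon\wedge\inf\{t:\sum_{S_e\le t}G(Y_e)>1\}$ and $\Sigma=\bE\sum_{S_e<\sigma}\psi(S_e,Y_e)$. Then $\Sigma\le1$, and all events before $\sigma$ have $G\le1$. By \eqref{eq:lyap},
\[
\Sigma\le\bE N_\sigma(\psi\1_{\{G\le1\}})=\bE\nu_\sigma(\psi\1_{\{G\le1\}})\le\Sigma/2 .
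\]
So $\Sigma=0$, and there is no event before $\sigma$. Then $\nu_\sigma=0$, and hence $N_\sigma=0$. On $\{\tau\ge T\}$ the function $t\mapsto\sum_{S_e\le t}G(Y_e)$ is finite and right-continuous on $[0,\varepsilon]$, by \eqref{eq:apriori}. It vanishes at $\sigma$, so $\sigma=\varepsilon$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $\gamma$, $\eta$ and $f$ be as in Section \ref{sec:def}.

{\rm(i)} If {\rm(E)} holds, there exists a generalized Hawkes process with kernel \eqref{eq:kappa}. If $\cX_0=\varnothing$, condition {\rm(E)} is also necessary.

{\rm(ii)} If {\rm(E)} and one of {\rm(A)}, {\rm(A$'$)}, {\rm(B)} hold, then all generalized Hawkes processes with this kernel have the same law, whatever their filtrations. No moment or growth condition is imposed on them. If moreover $\cX_0=\varnothing$, this law is given by
\[
\bE e^{-N(g)}=\exp\big(-\eta(1-e^{-v_g})\big),\qquad g\ge0 .
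\]
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{prop:exist} together with Proposition \ref{prop:red}(i). Part (ii) follows from Propositions \ref{prop:red}(ii), \ref{prop:A} and \ref{prop:B}, and from \eqref{eq:lap}.
\end{proof}

When $\cX_0=\cX$, conditions (E) and (A) hold trivially, and the statement is \cite[Theorem 2.5]{BJN}. We also obtain pathwise uniqueness for the thinning equation of \cite{BM,Mas,DFH}.

\begin{corollary}\label{cor:path}
Let $\cX_0=\varnothing$ and assume {\rm(A$'$)} or {\rm(B)}. Suppose that $\eta(t,\cdot)$ and $f(t,s,x,\cdot)$ have jointly measurable densities with respect to a $\sigma$-finite measure $\pi$, and let $\lambda_N(t,y)$ be the resulting density of $\eta+f*N$. Let $\Pi$ be a Poisson measure relative to a filtration, with intensity $dt\,\pi(dy)\,du$ on $S\times(0,\infty)$. Then the equation
\[
N(dt,dy)=\int_0^\infty\1_{\{u<\lambda_N(t,y)\}}\,\Pi(dt,dy,du)
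\]
has, up to a.s.\ equality, at most one optional locally finite solution.
\end{corollary}

\begin{proof}
The right side is increasing in $N$ and continuous along increasing sequences. Its iterates from $0$ increase to a solution $N^*$ that lies below every solution. If $N$ is a locally finite solution, then $N-N^*$ has compensator $(N-N^*)M$. It is spontaneous with $\tau=\infty$, and so it vanishes.
\end{proof}

\section{Generalized multivariate Hawkes process with infinitely many coordinates}\label{sec:multi}

\subsection{Definition}

We extend the mark space of \cite[Section 3]{BJN} to countably many coordinates. Given Borel spaces $E_i$ and a dummy mark $\Delta$, put
\[
\cX=\prod_{i\ge1}(E_i\cup\{\Delta\})\setminus\{(\Delta,\Delta,\dots)\},\qquad
\cX_k=\{x:x_i\ne\Delta\text{ for some }i\le k\}.
\]
Then $\cX_0=\varnothing$, and local finiteness means that no single coordinate explodes. A common event may involve infinitely many coordinates. Theorem \ref{thm:main} applies to these processes as it stands.

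If each event involves one coordinate and carries no further mark, we obtain a \emph{Hawkes network}. In this case $\cX$ is a countable set of vertices and the $\cX_k$ are finite. We consider the kernels
\begin{equation}\label{eq:net}
f(t,s,x,\{y\})=\theta_{xy}\,w_{xy}(t-s),
\end{equation}
where $\theta_{xy}>0$, and $w_{xy}:(0,\infty)\to[0,\infty)$ is integrable on bounded intervals. A missing edge corresponds to $w_{xy}=0$. Put $W_{xy}(dr)=w_{xy}(r)\,dr$ and $d_h(x,y)=d_h(W_{xy})$.

\subsection{Sharpness of the delay condition}

\begin{theorem}\label{thm:sharp}
Fix the decay functions $w_{xy}$ of a Hawkes network.

{\rm(i)} Suppose that every sequence of distinct vertices satisfies \eqref{eq:div} for some integer $h\ge1$. Then, for all amplitudes $\theta$ and every $\eta$, there is at most one law of a generalized Hawkes process with these data.

{\rm(ii)} Otherwise, given any numbers $\bar\theta_{xy}>0$, there are amplitudes $0<\theta_{xy}\le\bar\theta_{xy}$ with the following property. For every $\eta$ such that $\eta((0,T]\times\cX)<\infty$ for all $T$, there is a continuum of such laws, each having $\bE N((0,T]\times\{x\})<\infty$ for all $T$ and $x$.
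\end{theorem}

\begin{proof}
(i) An escaping sequence visits each vertex finitely often. Erasing its loops leaves a sequence of distinct vertices whose series \eqref{eq:div} is a subseries of the original one. So (A$'$) holds. If a process exists, then (E) holds too, and Theorem \ref{thm:main} applies.

(ii) Take distinct vertices $x_n$ such that the measures $W_n=W_{x_{n+1}x_n}$ satisfy $\sum_nd_T(W_n)<\infty$ for every integer $T\ge1$. Below, $T$ is always such an integer. After dropping finitely many vertices we may assume that $W_n(0,1]>0$ for all $n$. Put $P_n=W_n/W_n(0,1]$.

\medskip\noindent\emph{Step 1. An infinite convolution.}
We have $0\le1-1/P_n(0,T]\le d_T(W_n)$, so $c_T=\prod_nP_n(0,T]$ is finite. Let $\zeta^T_j$ be independent variables whose laws are the normalized restrictions of $P_j$ to $(0,T]$. Their sum has finite mean. On $(0,T]$ define
\[
Q_n=\Big(\prod_{j\ge n}P_j(0,T]\Big)\,\bP\Big(\sum_{j\ge n}\zeta_j^T\in\cdot\Big).
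\]
These definitions are consistent in $T$, since a sum that is at most $T$ has all its terms at most $T$. Moreover,
\[
Q_n=P_n*Q_{n+1},\qquad Q_n(0,T]\le c_T,\qquad Q_n(0,1]\to1 .
\]

\medskip\noindent\emph{Step 2. The amplitudes.}
Put $\pi_0=1$ and $\pi_{n+1}=\pi_nm_n$. Choose $0<m_n\le2^{-n}\pi_n$ recursively, so small that $\theta_{x_{n+1}x_n}:=m_n/W_n(0,1]$ respects the prescribed bound. The measures $\mu_n=Q_n/\pi_n$ satisfy $\mu_n=m_nP_n*\mu_{n+1}$ and $\mu_n(0,1]\to\infty$. Write $\mu_x=\mu_n$ if $x=x_n$, and $\mu_x=0$ for the other vertices. Enumerate the remaining pairs $(x,y)$. For the $i$-th pair choose $0<\theta_{xy}\le\bar\theta_{xy}$ with
\begin{equation}\label{eq:off}
\theta_{xy}W_{xy}(0,i]\,\big(1+\mu_x(0,i]\big)\le2^{-i}.
\end{equation}

\medskip\noindent\emph{Step 3. Events coming from infinity.}
Fix $\alpha\in[0,1]$. In the $n$-th approximation, $\Lambda_n$ is a Poisson process on $(0,\infty)$ with intensity $\alpha\mu_n$. For $j=n-1,\dots,0$, the process $\Lambda_j$ is Poisson with intensity $m_jP_j*\Lambda_{j+1}$, given the preceding ones. Thus $\bE\Lambda_j=\alpha\mu_j$.

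Restrict all processes to $(0,T]$, and let $n$ be so large that $m_nc_T\le1$. In approximation $n+1$, each point of $\Lambda_{n+1}$ has a Poisson number of children, with some mean $p\le m_nc_T$. This number can be coupled with a Bernoulli variable of mean $p$, with probability of disagreement at most $p^2$. With the Bernoulli variables, the children form a Poisson process of intensity $\alpha\mu_n$, by the marking theorem. So the laws of $(\Lambda_0,\dots,\Lambda_n)$ in approximations $n$ and $n+1$ differ in total variation by at most
\[
\mu_{n+1}(0,T]\,(m_nc_T)^2\le c_T^3\,m_n/\pi_n\le c_T^3\,2^{-n}.
\]
Hence the law of each finite family $(\Lambda_0,\dots,\Lambda_l)$ on $(0,T]$ converges in total variation. Kolmogorov's extension theorem gives a sequence $(\Lambda_j)_{j\ge0}$ in which $\Lambda_j$, given $(\Lambda_i)_{i>j}$, is Poisson with intensity $m_jP_j*\Lambda_{j+1}$. Fatou's lemma gives $\bE\Lambda_j\le\alpha\mu_j$. The law of $\Lambda_n(0,1]$ is within $2^{1-n}$ of the Poisson law with mean $\alpha\mu_n(0,1]$, so
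\begin{equation}\label{eq:alpha}
\Lambda_n(0,1]/\mu_n(0,1]\to\alpha\quad\text{in probability}.
\end{equation}

Let $\Lambda=\sum_j\Lambda_j\otimes\delta_{x_j}$. The conditional intensities are absolutely continuous, so $\Lambda$ has no simultaneous events. The restrictions of $\Lambda_0,\dots,\Lambda_{j-1}$ to $(0,t]$ depend on $\Lambda_j$ only through its restriction to $(0,t]$. Therefore $m_jP_j*\Lambda_{j+1}$ is the compensator of $\Lambda_j$ in the filtration of $\Lambda$ enlarged at time $0$ by $(\Lambda_i)_{i>j}$. It is predictable for the filtration of $\Lambda$, so it is the compensator there too. Thus $\Lambda$ has intensity kernel $f^\circ*\Lambda$, where $f^\circ$ is the part of $f$ on the pairs $(x_{n+1},x_n)$.

\medskip\noindent\emph{Step 4. The other edges.}
Using Poisson measures independent of $\Lambda$, construct $H=\sum_nH^{0,n}$ by \eqref{eq:rec}, with $\eta$ replaced by $\eta+(f-f^\circ)*\Lambda$. By \eqref{eq:off}, $a_T:=\bE H^{0,0}((0,T]\times\cX)$ is finite. The measure $\overline W=\sum_{x,y}\theta_{xy}W_{xy}$ is finite on bounded intervals and has no mass at $0$. Hence
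\[
\bE H((0,T]\times\cX)\le a_T\sum_{n\ge0}\overline W^{*n}[0,T]<\infty .
\]
So $N=\Lambda+H$ has a locally finite mean measure, and its intensity kernel is $\eta+f*N$. By \eqref{eq:alpha}, $N((0,1]\times\{x_n\})/\mu_n(0,1]\to\alpha$ in probability. Different values of $\alpha$ therefore give different laws.
\end{proof}

\subsection{Examples}

\begin{example}\textbf{Finitely many decay functions.}
Let $f(t,s,x,dy)=\sum_{i=1}^pw_i(t-s)F_i(x,dy)$, where the $w_i\ge0$ are integrable on bounded intervals and the $F_i$ are arbitrary locally finite kernels. With $F=\sum_iF_i$, each $W(x,y,\cdot)$ is a nonnegative combination of the measures $w_i(r)\,dr$. So $d_h(x,y)\ge\min_id_h(w_i(r)\,dr)>0$, and (A) holds.

In particular, consider the process on $\mathbb Z$ with intensities $1+N^{i-1}_{t-}+N^i_{t-}+N^{i+1}_{t-}$, where $N^i$ counts the events at $i$. This is the example discussed after Theorem 6 of \cite{DFH}. Condition (E) holds by a first moment computation. The process is unique in law, and pathwise unique, among all families of counting processes satisfying the equation.
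\end{example}

\begin{example}\textbf{Exponential decay.}
Let $w_{xy}(r)=e^{-\beta_{xy}r}$, with $\beta_{xy}\ge0$, on the edges of a directed graph. Then $(1+\beta_{xy})\,d_h(x,y)$ lies between two positive constants that depend only on $h$. Theorem \ref{thm:sharp} gives the criterion stated in the Introduction.

On the nearest-neighbour lattice $\mathbb Z^d$ with $\beta_{xy}=(1+|y|)^p$, uniqueness holds for all amplitudes and baselines if and only if $p\le1$. Indeed, $|x_n|\le|x_0|+n$ along every path, and a straight ray gives a convergent series when $p>1$. For $p>1$ we may take $\theta_{xy}\le1$ and summable constant baselines in Theorem \ref{thm:sharp}(ii). Assumption 4 of \cite{DFH} is then satisfied, by Remark 5(ii) there. So the moment restriction in their theorem cannot be removed in general.
\end{example}

\section{An application to seismology}\label{sec:app}

A space-time model of aftershocks is suggested in \cite[Section 6.1]{BJN}. Theorem \ref{thm:main} allows such a model to be posed in the whole plane. Let $\cX=\mathbb R^2\times[m_0,\infty)$ record epicentre and magnitude, let $\cX_0=\varnothing$, and let $\cX_k$ consist of the marks with epicentre in the disc of radius $k$. For a magnitude distribution $p$ put
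\begin{align*}
\eta(t,dy,dm')&=\mu(t,y)\,dy\,p(dm'),\\
f(t,s,(x,m),dy,dm')&=b(t,s,x,y)\,\frac{K(m)}{(t-s+c)^q}\,j(y-x,m)\,dy\,p(dm').
\end{align*}
Here $c,q>0$, the function $\mu$ is bounded, $j(\cdot,m)$ is a probability density, $K$ is finite with $\int K\,dp<\infty$, and $b$ is measurable and bounded away from $0$ and $\infty$.

Condition (B) holds with $a=1$. The mean density of the $n$-th generation, with respect to $dt\,dy\,p(dm')$, is at most $\|\mu\|_\infty(C't)^n/n!$ for a constant $C'$. So (E) holds. There is therefore exactly one law under which every bounded region has finitely many shocks in bounded time and the intensity kernel is $\eta+f*N$. If $\mu$ is bounded below by a positive constant, the shocks are dense in time.

\section{Appendix}

We record three standard facts in the form used above. All counting measures here have at most one event at each time, and their events are exhausted by a sequence of stopping times.

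\begin{lemma}\label{lem:mark}
Let $N$ have compensator $\nu$ in a filtration $\bF$. On a product extension, attach to its events independent uniform variables $U_e$ on $(0,1)$. In the filtration generated by $\bF$ and the marked measure, the latter has compensator $\nu(dt,dy)\,du$.
\end{lemma}

\begin{proof}
Let $\Psi(t,y,u)\ge0$ be predictable for the enlarged filtration. By a monotone class argument, $\Psi(S_e,\cdot,\cdot)$ does not depend on $U_e$, and the average $\bar\Psi$ of $\Psi$ over $u$ and over all the $U_e$ is $\bF$-predictable. Hence $\bE\sum_e\Psi(S_e,Y_e,U_e)=\bE N(\bar\Psi)=\bE\nu(\bar\Psi)=\bE\int\Psi\,d\nu\,du$.
\end{proof}

Identify $\cX$ with a Borel subset of $(0,\infty)$ in such a way that $\cX_k=\cX\cap(0,k+1)$. For a locally finite $\lambda$ and $0<u<\lambda(\cX)$ put $\Gamma(\lambda,u)=\inf\{y:\lambda(0,y]\ge u\}$, provided that this point belongs to $\cX$. In all other cases put $\Gamma(\lambda,u)=\partial$. The next lemma is the converse of Poisson embedding; compare \cite{BM} and \cite[Proposition 3]{DFH}.

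\begin{lemma}\label{lem:embed}
Let countably many optional counting measures $N^i$, without common event times, have compensators $\lambda^i(t,dy)\,dt$, where the predictable kernels $\lambda^i$ are locally finite almost everywhere. On an extension there are independent standard Poisson measures $\Pi^i$ with $N^i=\Pi^i[\lambda^i]$.
\end{lemma}

\begin{proof}
Attach uniform variables $U$ to the events. Replace an event $(t,y)$ of $N^i$ by $(t,u)$, where $u=\lambda^i(t,(0,y))+U\lambda^i(t,\{y\})$. Then $\Gamma(\lambda^i(t,\cdot),u)=y$ a.s. By Lemma \ref{lem:mark}, the new measure has compensator $\1_{\{u<\lambda^i(t,\cX)\}}dt\,du$. Add the points with $u\ge\lambda^i(t,\cX)$ of a further independent standard Poisson measure, and call the result $\Pi^i$. The family $(\Pi^i)$, viewed as one random measure with the additional mark $i$, has a deterministic compensator that is absolutely continuous in time. It is therefore Poisson \cite[Theorem II.4.8]{JS}.
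\end{proof}

\begin{lemma}\label{lem:exp}
Let $N$ have a compensator $\nu$ that is absolutely continuous in time. Let $w\ge0$ be a finite measurable function with $N(\{w>0\})<\infty$ a.s. Then $\exp\big(\nu_t(1-e^{-w})-N_t(w)\big)$ is a positive local martingale starting from $1$. In particular, its expectation at any bounded stopping time is at most $1$.
\end{lemma}

\begin{proof}
It is the Dol\'eans-Dade exponential of the local martingale $(N_t-\nu_t)(e^{-w}-1)$.
\end{proof}

\end{document}
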